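# Short Proofs for Discrete-Time Conewise Linear Systems with Finitely Many Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daafouz, Lohéac, Morărescu and Postoyan gave a non-negativity test ensuring that the solutions of a conewise linear system in $\mathbb R^n$, $n\ge2$, switch at most $n$ times, when the dynamics is continuous and has two invertible modes. We prove this theorem by evaluating one identity along a solution, without Farkas lemma or set-intersection criteria. A sign in the printed statement has to be reversed, and we treat both signs. We also give a short proof of their stability theorem: for continuous dynamics whose solutions all switch finitely often, global exponential stability only needs to be checked on the solutions that never switch. Finally, we prove directly that their insulin infusion loop, with the matrices as printed, is globally exponentially stable.

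**Index Terms.** Conewise linear systems, number of switches, exponential stability, insulin infusion.

## I. Introduction

A conewise linear system (CLS) applies one of finitely many matrices to its state, according to the cone in which the state lies. Converse Lyapunov theorems for discrete-time CLS are given in [2], [3], but they do not make a Lyapunov function easy to find. Daafouz, Lohéac, Morărescu and Postoyan [1] proposed to count switches instead. Their main result, [1, Theorem 4], bounds the number of switches of a CLS with two cones by the state dimension, provided certain solutions of auxiliary linear systems are non-negative. Its companion, [1, Theorem 1], characterizes stability once the switches are known to be finitely many. We prove both from the definitions, with no additional assumption.

In [1], the switching bound comes at the end of a chain made of Proposition 1, Theorem 3, Corollary 1 and Farkas lemma. The chain aims to show that only the zero solution can meet the opposite cone once more. This is more than the bound requires, since a solution may touch the common boundary of the cones without switching. We use the closed form of the auxiliary solution, which already appears in [1], and multiply it by the inequalities that the trajectory has satisfied so far. This shows at once that the trajectory stays in its current cone, and the whole chain can be dropped.

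The stability theorem is deduced in [1] from the equivalence between attractivity and exponential stability for continuous homogeneous systems; see [2], [4] for related results. That equivalence takes two lemmas, a sequence of times at which the norm is halved, and a count of these times [1, Appendix C]. We first divide the dynamics by the desired decay rate, so that only boundedness remains to be proved, and one finite covering gives it. Both ingredients are classical. The rescaling is the usual device for spectral radii, and the covering is the return-time argument from the theory of weak attractors, see e.g. [5].

The insulin model of [1] is a linear plant in feedback with a rectifier. Such loops can be analyzed by semidefinite programming [6]. For this model, we show that the sign of the impulse response is enough.

Section II fixes the setting. The two theorems are proved, independently of each other, in Sections III and IV. Section V treats the insulin model and Section VI concludes. The appendix deals with the sign printed in [1]. The robustness result and the tests on sums of exponentials of [1] are not needed and not revisited.

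**Notations.** We write $\mathbb N=\{0,1,\dots\}$, $\mathbf I$ for the identity matrix, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors hold entry by entry. The $t$-th iterate of a map $g$ is $g^t$. Results of [1] are numbered and quoted as in its arXiv version.

## II. Problem formulation

Let $\mathcal C_1,\dots,\mathcal C_m$ be closed convex cones with disjoint interiors that cover $\mathbb R^n$, and consider
$$x_{t+1}=A_ix_t,\qquad x_t\in\mathcal C_i,\quad i\in\{1,\dots,m\}.\tag{1}$$
The next two assumptions are those of [1]. The first holds throughout, and the second only where stated.

**Assumption 1.** The matrices $A_i$ and $A_j$ agree on $\mathcal C_i\cap\mathcal C_j$ for all $i,j$.

**Assumption 2.** Each $A_i$ is invertible.

By Assumption 1, system (1) reads $x_{t+1}=f(x_t)$, where $f$ is continuous and $f(\lambda x)=\lambda f(x)$ for $\lambda\ge0$. We set $\phi(t,x)=f^t(x)$.

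**Definition 1** ([1]). A *mode sequence* of $x$ is a sequence $(i_t)_{t\in\mathbb N}$ with $\phi(t,x)\in\mathcal C_{i_t}$ for all $t$. It *jumps* at time $t\ge1$ if $i_t\ne i_{t-1}$. The *number of switches* $\varsigma(x)\in\mathbb N\cup\{\infty\}$ is the least number of jumps of a mode sequence of $x$.

To bound $\varsigma(x)$, it is therefore enough to exhibit one mode sequence with few jumps.

The origin is *globally exponentially stable* (GES) if there are $c\ge1$ and $r\in(0,1)$ such that
$$|\phi(t,x)|\le c\,r^t|x|\qquad(t\in\mathbb N)\tag{2}$$
for all $x\in\mathbb R^n$. It is GES for the restriction of (1) to a forward invariant set if this holds for all $x$ in that set.

## III. Stability result

The solutions that never switch are those starting in the forward invariant set
$$\mathcal F=\{x\in\mathbb R^n:\ \exists i,\ \forall t\in\mathbb N,\ A_i^tx\in\mathcal C_i\}.$$

**Theorem 1** ([1, Theorem 1]). *Under Assumption 1, suppose that $\varsigma(x)<\infty$ for every $x\in\mathbb R^n$. Then the origin is GES for (1) if and only if it is GES for the restriction of (1) to $\mathcal F$.*

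*Proof.* Necessity is clear. Conversely, let (2) hold on $\mathcal F$, fix $\rho\in(r,1)$ and put $g=f/\rho$. Every solution enters $\mathcal F$, so $g^t(x)=\rho^{-t}\phi(t,x)\to0$ for every $x$.

The open sets $\{x:|g^t(x)|<1\}$, $t\ge1$, thus cover the closed unit ball $D$. By compactness, those with $t\le T$ suffice, for some $T$. Under $g$, every point of $D$ then returns to $D$ within $T$ steps. Hence every orbit of $g$ starting in $D$ stays in the compact set $D\cup g(D)\cup\dots\cup g^{T-1}(D)$. If $c'$ bounds the norm on this set, homogeneity gives $|\phi(t,x)|\le c'\rho^t|x|$ for all $x$ and $t$. ∎

**Remark 1.** The proof also shows that a decay rate $r$ on $\mathcal F$ yields every rate $\rho>r$ on $\mathbb R^n$.

## IV. CLS with a finite number of switches

### A. Patterns

For $p\ge1$, a *$p$-pattern* is a finite sequence of modes $w=(i_0,\dots,i_T)$ with exactly $p$ jumps, the first at time $1$ and the last at time $T$. We associate with it the set
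$$\Sigma_w=\{x:\ \phi(s,x)\in\mathcal C_{i_s}\text{ for }0\le s\le T\}$$
and the matrices $M_0=\mathbf I$ and $M_s=A_{i_{s-1}}\cdots A_{i_0}$. For $x\in\Sigma_w$ and $s\le T$, we have $\phi(s,x)=M_sx$.

### B. When $m=2$

Let $n\ge2$. As in [1], the two cones are the half-spaces $\mathcal C_i=\{x:K_ix\ge0\}$, where $K_1=K$ and $K_2=-K$ for a non-zero row vector $K$. Then
$$\Sigma_w=\{x:\ N_sx\ge0\text{ for }0\le s\le T\},\qquad N_s=K_{i_s}M_s.$$

**Theorem 2** ([1, Theorem 4], see Remark 2 for the sign). *Let $m=2$, $n\ge2$, and let Assumptions 1 and 2 hold. Suppose there is $i\in\{1,2\}$ such that every $(n-1)$-pattern $w=(i_0,\dots,i_T)$ with $i_0=i$ satisfies one of the following conditions, where $j=i_T$ and $M=M_T$.*

*(a) $\Sigma_w=\{0\}$.*

*(b) Some $n$ of the rows $N_0,\dots,N_T$ form an invertible matrix $\mathcal N$ for which the solution of*
$$\beta_{t+1}=\mathcal L\beta_t,\qquad \mathcal L^\top=\mathcal NM^{-1}A_jM\mathcal N^{-1},\qquad \beta_0^\top=K_jA_jM\mathcal N^{-1}\tag{3}$$
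*satisfies $\beta_t\ge0$ for all $t\in\mathbb N$.*

*Then $\varsigma(x)\le n$ for every $x\in\mathbb R^n$.*

*Proof.* Take a mode sequence of $x$. We may assume that it has more than $n$ jumps. One of its first two jumps leaves mode $i$. This jump and the next $n-2$ delimit a pattern $w$ as in the statement, on some times $\tau,\dots,\tau+T$. At most $n$ jumps occur up to and including time $\tau+T$.

The state $y=\phi(\tau,x)$ lies in $\Sigma_w$, and $\phi(\tau+T,x)=My\in\mathcal C_j$. If $y\ne0$, then (b) holds and $\mathcal Ny\ge0$. The solution of (3) is
$$\beta_t^\top=K_jA_j^{t+1}M\mathcal N^{-1},\tag{4}$$
so that
$$K_jA_j^{t+1}My=\beta_t^\top\,\mathcal Ny\ge0\qquad(t\in\mathbb N).$$
If $y=0$, the left-hand side is zero. In both cases $A_j^tMy\in\mathcal C_j$ for all $t\in\mathbb N$, so the solution stays in $\mathcal C_j$ from time $\tau+T$ on. Replacing all later modes by $j$ gives a mode sequence of $x$ with at most $n$ jumps. ∎

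**Remark 2** (Correspondence with [1]). In [1], a pattern is encoded by its first mode $i$ and the lengths $t_1=1,t_2,\dots,t_{n-1}$ of the constant blocks preceding its last entry. Our $\Sigma_w$ is the set $\Sigma_{i;1,t_2,\dots,t_{n-1},0}$, and the $N_s$ are the rows listed in [1, Section IV-B]. We have $K_j=(-1)^{i+n}K$, and the matrix $\mathcal M$ of [1] is $(-1)^{i+n}M$, so $\mathcal L$ is the same.

The initial value printed in [1, Theorem 4] is $-(KA_j\mathcal M\mathcal N^{-1})^\top$, the opposite of ours. The sign in (3) is the intended one, as it is the one used in the computation of [1, Section VI-A]. The appendix shows that the hypothesis can never hold with the printed sign. The literal statement is thus also true, vacuously.

**Remark 3.** The proof uses (b) only to write each row $K_jA_j^tM$, $t\ge1$, as a non-negative combination of $N_0,\dots,N_T$. With this condition in place of (b), and $p$-patterns in place of $(n-1)$-patterns, the same proof gives $\varsigma\le p+1$ for any $p\ge1$, without Assumption 2.

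**Remark 4.** The criterion of [1, Theorem 3] for general $m$ was not used, and it can be read off from the patterns as in [1]. Its hypothesis implies that $\Sigma_w=\{0\}$ for every $(p+1)$-pattern. A mode sequence with more than $p$ jumps contains such a pattern, so the solution passes through $0$. Under Assumption 2 it is then the zero solution. Hence $\varsigma\le p$.

## V. Application to insulin infusion

The closed loop that motivates [1] is
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=\max\{0,Kx_t\},\tag{5}$$
a CLS with $A_1=A+BK$ and $A_2=A$. Its stability is addressed in [1] through numerical tests on 58 patterns. The next proposition avoids counting switches. The first half of its proof establishes external positivity [7] of $(A,B,-K)$, using the matrix products of Putzer's method [8].

**Proposition 1.** *Suppose that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are real and lie in $[0,1)$, and that $K(A-\mathbf I)^kB\le0$ for $0\le k<n$. Then the origin of (5) is GES.*

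*Proof.* For $0\le k\le n$, put
$$h_k(t)=KA^t(A-\lambda_1\mathbf I)\cdots(A-\lambda_k\mathbf I)B.$$
Writing each factor as $(A-\mathbf I)+(1-\lambda_l)\mathbf I$ and expanding gives $h_k(0)\le0$ for $k<n$. The Cayley–Hamilton theorem gives $h_n\equiv0$. Since $h_k(t+1)=\lambda_{k+1}h_k(t)+h_{k+1}(t)$ for $k<n$, induction on $t$ shows that all $h_k(t)$ are non-positive. In particular, $KA^tB\le0$ for all $t$.

Now $x_t=A^tx_0+\sum_{s<t}A^{t-1-s}Bu_s$ with $u_s\ge0$, so $Kx_t\le KA^tx_0$. Choose $c\ge1$ and $\rho\in(0,1)$ with $|A^t|\le c\rho^t$ for all $t$. Then $0\le u_t\le c|K|\rho^t|x_0|$, and therefore
$$|x_t|\le\big(c\rho^t+c^2|B||K|\,t\rho^{t-1}\big)|x_0|.$$
This gives an estimate of the form (2) for any $r\in(\rho,1)$. ∎

We take as exact the data printed in [1, (7)–(8)]:
$$A=\begin{bmatrix}0.8351&-0.1150&-0.0521&0\\0.0716&0.9954&-0.0021&0\\0.0014&0.0390&1&0\\-0.0082&-0.3249&-16.4423&0.9277\end{bmatrix},\qquad B=\begin{bmatrix}1.6702\\0.1431\\0.0029\\-0.0163\end{bmatrix},$$
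$$K=\begin{bmatrix}-0.4936&-6.9988&-104.7360&1.6626\end{bmatrix}.$$
The characteristic polynomial of $A$ is $(\lambda-0.9277)\,\chi(\lambda-1)$, where
$$\chi(\mu)=\mu^3+0.1695\,\mu^2+0.00914738\,\mu+0.000158986774.$$
At $\mu=-0.1,\,-0.06,\,-0.045,\,0$, the signs of $\chi$ are $-,+,-,+$. All eigenvalues of $A$ are therefore real and lie in $(0.9,1)$. The four remaining inequalities are shown below, with entries rounded for display.

| $k$ | $\big((A-\mathbf I)^kB\big)^\top$ | $K(A-\mathbf I)^kB$ |
|---|---|---|
| 0 | $(1.6702,\ 0.1431,\ 0.0029,\ -0.0163)$ | $-2.157$ |
| 1 | $(-0.292024,\ 0.118922,\ 0.007919,\ -0.106693)$ | $-1.695$ |
| 2 | $(0.034066,\ -0.021473,\ 0.004229,\ -0.158739)$ | $-0.573$ |
| 3 | $(-0.003368,\ 0.002529,\ -0.000790,\ -0.051363)$ | $-0.019$ |

By Proposition 1, the origin of the insulin infusion loop is GES.

**Remark 5.** We neither use nor verify the bound of four switches reported in [1] for this example. Obtaining it from Theorem 2 with $i=1$, as in the computations of [1], requires (b) for infinitely many patterns, not only the 58 listed there. Indeed, given $t_2\ge1$, choose $x\ne0$ with $KA^sx=0$ for $s=0,\,t_2+1,\,t_2+2$. The four eigenvalues of $A$ are positive, so by Rolle's theorem the exponential polynomial $s\mapsto KA^sx$ has at most three real zeros or vanishes identically. It thus has constant sign on $(0,t_2+1)$. Hence $x$ or $-x$ lies in $\Sigma_w$ for the pattern with block lengths $1,t_2,1$.

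## VI. Conclusion

The switching bound of [1] follows from pairing the auxiliary solution with the inequalities already satisfied by the trajectory. The stability theorem follows from a rescaling and a finite covering. For the printed insulin model, the sign of the impulse response settles stability without either theorem. It would be useful to find conditions under which finitely many patterns suffice in Theorem 2.

## Appendix: The sign printed in [1, Theorem 4]

This appendix is not used in the proofs above.

**Proposition 2.** *Let $m=2$, $n\ge2$, and let Assumptions 1 and 2 hold. If $\beta_0$ is replaced by $-\beta_0$ in (3), the hypothesis of Theorem 2 is never satisfied.*

*Proof.* Suppose it is, and let $w$ be the alternating $(n-1)$-pattern starting with $i$, so that $T=n-1$. Its rows $N_0,\dots,N_{n-1}$ form a square matrix $\mathcal N$. Whether or not $\mathcal N$ is singular, $\Sigma_w=\{x:\mathcal Nx\ge0\}$ is not $\{0\}$. So the modified condition (b) holds. Thus $\mathcal N$ is invertible and, by (4) with the opposite sign,
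$$K_jA_j^tMx\le0\qquad(t\ge1,\ x\in\Sigma_w).\tag{6}$$

Let $a,b\in\Sigma_w$ be the last and the first column of $\mathcal N^{-1}$, respectively. Since $A_1$ and $A_2$ agree on $\ker K$, the conditions $N_0x=\dots=N_{n-2}x=0$ are equivalent to $KA_j^sx=0$ for $0\le s\le n-2$. They define the line $\mathbb Ra$, and $Ma=A_j^{n-1}a$. Put $\eta_t=K_jA_j^tMa$. Then $\eta_0=N_{n-1}a=1$, and $\eta_t\le0$ for $t\ge1$ by (6).

Likewise, $N_1b=\dots=N_{n-1}b=0$ gives $M_sb=A_j^{s-1}A_ib\in\ker K$ for $1\le s\le n-1$. Hence $A_ib=\gamma a$, with $\gamma\ne0$ because $A_i$ is invertible, and $A_jMb=\gamma Ma$. Applying (6) to $b$ gives $\gamma\eta_t\le0$ for all $t\ge0$. The case $t=0$ gives $\gamma<0$, and therefore $\eta_t=0$ for all $t\ge1$.

As $A_j$ is invertible, the Cayley–Hamilton theorem expresses $\mathbf I$ as a linear combination of $A_j,\dots,A_j^n$. This gives $\eta_0=0$, a contradiction. ∎
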